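\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\HH}{\mathrm{H}}

\begin{document}
\title{Exact Direct Localization for Massive MIMO:\\ The Sharp Range of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large arrays at $L$ base stations can locate a user in multipath through one convex program, DiSouL, in which a weight $w$ balances line-of-sight (LOS) paths against reflected ones. The known guarantee, $L-1<w^2<L$, assumes that the program has already returned the true angles of arrival. We remove this assumption and determine which weights then work. Suppose that $L^*$ stations are in LOS, and that a false location matches the arrivals at no more than $K$ stations within an angular margin $\gamma$. For linear arrays of $2n+1$ antennas and paths separated by $\Delta$, the location and all angles are recovered exactly from noiseless data, for arbitrary path gains, when
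\[
K+(L-K)\sech^2\big((n-2\lceil 4\pi/\Delta\rceil)\gamma\big)<w^2<L^*.
\]
For every $K\ge2$ this range is the best possible as $n\Delta\to\infty$ with $n\gamma$ fixed. We also prove recovery for random circular arrays, and stability under noise and grid mismatch.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{massive} array can separate the paths by which a signal reaches it, but it cannot tell from their angles of arrival (AOAs) which path is direct. Several arrays together can, because the line-of-sight (LOS) bearings meet at the source, while the non-LOS (NLOS) bearings usually have no common point. Garcia, Wymeersch, Larsson, Haimovich and Coulon \cite{garcia} turned this observation into a convex program, the core of their DiSouL method. Their main theorem states that, with $L$ base stations in LOS, a weight $\sqrt{L-1}<w<\sqrt L$ yields the source and no other location.

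That theorem assumes that the AOAs in the solution are exactly the true ones. This is a hypothesis on the output of the program, and \cite{garcia} leaves it unproved. The time-delay counterpart \cite{toa} gives a similar interval under an identifiability assumption. Later work has accelerated the solver \cite{fan}, but we know of no recovery guarantee for DiSouL that is free of this hypothesis.

For one linear array, total-variation minimization recovers separated angles, as is shown by constructing a dual certificate \cite{cfg,fg}. DiSouL adds a constraint that couples the certificates of all stations at every point of the map. Related models have been studied in other settings. Jalali \emph{et al.}\ \cite{jalali} treat sparse plus row-sparse regression with finite incoherent designs. Lu \emph{et al.}\ \cite{lu} state certificate conditions for common and individual frequencies, and leave the construction open.

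In this paper, we prove recovery under conditions on the arrays and the scenario alone. The lower limit for $w^2$ is $K+(L-K)\rho^2$, where $K$ is the number of stations that a false location can match and $\rho$ is a sidelobe level. The upper limit is the number of LOS stations (Theorem~\ref{th:main}). For large arrays and $K<L-1$, this range is wider than that of \cite{garcia}, and one weight serves for different numbers of blocked stations. For linear arrays the resulting threshold is asymptotically sharp (Theorem~\ref{th:sharp}). In particular, the interval of \cite{garcia} becomes invalid if its hypothesis on the output is simply dropped. Theorem~\ref{th:noise} covers noise and off-grid sources.

Several tools are borrowed. The use of certificates with quadratic decay follows \cite{cfg,noisy}, and products of polynomials of lower degree serve as certificates in \cite{mc}. Our certificate multiplies Dolph's beam \cite{dolph} by a polynomial analogue of P.~Beurling's interpolating functions \cite[Ch.~VII]{garnett}. We obtain these functions from the large sieve \cite{mv}, whose role in super-resolution is known from \cite{moitra}.

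Notation: $\|\cdot\|$ is the Euclidean norm. Angles lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\theta-\theta'|$ is the distance on $\mathbb T$. We write $\psi_s(\tau)=\min\{1,\tau^2/s^2\}$, and $T_d$ is the Chebyshev polynomial of degree $d$. Bernstein's inequality is the bound $\|f'\|_\infty\le d\|f\|_\infty$ for trigonometric polynomials of degree $d$.

\section{System Model}

A source lies at $\p$ in a compact region $\mathcal R\subset\mathbb R^2$. Station $l\in\{1,\dots,L\}$ sees a location $\q\in\mathcal R$ at the angle $\theta_l(\q)$, a continuous function of $\q$, and has array response $\mathbf a_l(\theta)$. Its snapshot is
\begin{equation}
\mathbf z_l=\mathbf z_l^0+\boldsymbol\nu_l,\qquad
\mathbf z_l^0=\sum_{j=0}^{P_l}\alpha_{lj}\mathbf a_l(\theta_{lj}),\qquad \theta_{l0}=\theta_l(\p),
\end{equation}
where $\boldsymbol\nu_l$ is noise. The NLOS gains $\alpha_{lj}$, $j\ge1$, are nonzero. A LOS gain $\alpha_{l0}$ vanishes if the path is blocked, and $L^*$ is the number of nonzero LOS gains. We call $\theta_{l0},\dots,\theta_{lP_l}$ the \emph{nodes} of station $l$. The nodes with nonzero gain are its \emph{true AOAs}. Each station has at most $N$ nodes, at mutual distances at least $\Delta\in(0,\pi]$. Dropping the index $l$ from a vector denotes stacking over the stations.

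The response is arbitrary in Theorems~\ref{th:main} and~\ref{th:noise}. Two cases are worked out in full.
\begin{itemize}
\item A half-wavelength uniform linear array (ULA) has $\mathbf a_l(\theta)=(e^{-im\theta})_{|m|\le n}$. Here $\theta$ is the electrical angle, that is, $\pi$ times the sine of the bearing from broadside.
\item A random circular array, the type simulated in \cite{garcia}, has $\mathbf a_l(\theta)=(e^{-i\vv_m\cdot\mathbf e(\theta)})_{m=1}^{S}$. Here $\theta$ is the bearing, $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, and the $\vv_m$ are independent and uniform in the centered disc of radius $R$, which is $R/2\pi$ wavelengths.
\end{itemize}

Given grids $\mathcal L\subset\mathcal R$ and $\mathcal A_l\subset\mathbb T$, the program of \cite{garcia} is
\begin{equation}\label{prog}
\begin{aligned}
\min_{\mathbf X,\mathbf y}\quad&J_w(\mathbf X,\mathbf y)=w\sum_{\q\in\mathcal L}\|\mathbf x_\q\|+\sum_{l}\sum_{\vartheta\in\mathcal A_l}|y_{\vartheta l}|\\
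\text{s.t.}\quad&\|\mathbf z-\hat{\mathbf z}\|^2\le\epsilon,\qquad
\hat{\mathbf z}_l=\sum_{\q}x_{\q l}\mathbf a_l(\theta_l(\q))+\sum_\vartheta y_{\vartheta l}\mathbf a_l(\vartheta),
\end{aligned}
\end{equation}
where $\mathbf x_\q\in\mathbb C^L$ is a row of $\mathbf X$. A location $\q$ is \emph{output} if $\mathbf x_\q\ne\mathbf 0$. We allow infinite grids, with finitely many nonzero variables, so the gridless program is included. \emph{Noiseless} means $\boldsymbol\nu=\mathbf 0$ and $\epsilon=0$.

\section{Method of Analysis}

\subsection{Principle}

A beamformer $\mathbf c_l$ has the pattern $F_l(\theta)=\mathbf a_l(\theta)^\HH\mathbf c_l$. Put $\mathbf F(\q)=(F_l(\theta_l(\q)))_{l=1}^L$. Every $(\mathbf X,\mathbf y)$, on the grids or not, satisfies
\begin{equation}\label{gap}
J_w(\mathbf X,\mathbf y)-\re\mathbf c^\HH\hat{\mathbf z}
=\sum_\q\big(w\|\mathbf x_\q\|-\re\mathbf F(\q)^\HH\mathbf x_\q\big)
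+\sum_{l,\vartheta}\big(|y_{\vartheta l}|-\re\overline{F_l(\vartheta)}y_{\vartheta l}\big).
\end{equation}
All terms on the right are nonnegative if $|F_l|\le1$ and $\|\mathbf F(\q)\|\le w$. A certificate must have modulus one at every NLOS angle. A false location can therefore collect a full unit of $\|\mathbf F(\q)\|^2$ from each station that it matches, and a squared sidelobe from each other station. The task is to keep these sidelobes low.

\subsection{The Clipped Decomposition}

The solution of \eqref{prog} need not assign the whole LOS gain to $\mathbf X$. A similar splitting occurs in \cite{jalali}. For $0<w^2\le L^*$, let $\lambda>0$ be the largest solution of
\begin{equation}\label{lambda}
\sum_{l=1}^L\min\{1,|\alpha_{l0}|^2/\lambda^2\}=w^2.
\end{equation}
It exists because the left side is continuous, equals $L^*$ for small $\lambda$, and tends to zero. Set
\begin{equation}\label{u}
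u_{l0}=\frac{\alpha_{l0}}{\max\{\lambda,|\alpha_{l0}|\}},\qquad
u_{lj}=\frac{\alpha_{lj}}{|\alpha_{lj}|}\quad(j\ge1).
\end{equation}
The vector $\mathbf u=(u_{l0})_l$ has norm $w$. The \emph{clipped decomposition} of $\mathbf z^0$ has the single nonzero row $\mathbf x_\p=\lambda\mathbf u$. Its NLOS coefficients are $\alpha_{l0}-\lambda u_{l0}$ at $\theta_{l0}$ and $\alpha_{lj}$ at $\theta_{lj}$, $j\ge1$. Let $J_w^\star$ be its cost. If $F_l(\theta_{lj})=u_{lj}$ at all nodes, every term on the right of \eqref{gap} vanishes for this decomposition, so
\begin{equation}\label{value}
J_w^\star=\re\mathbf c^\HH\mathbf z^0.
\end{equation}

\section{Parameter Selection}

\subsection{Setting the Weight}

A location $\q$ is \emph{consistent} with station $l$ if $\theta_l(\q)$ is a true AOA there. The theorem of \cite{garcia} takes $L^*=L$ and makes three assumptions.
\begin{description}
\item[A1)] Only $\p$ is consistent with all stations.
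\item[A2)] The grids contain $\p$ and the true AOAs.
\item[A3)] The angles that carry nonzero coefficients in the solution of \eqref{prog} are exactly the true AOAs.
\end{description}
To dispense with A3), we need to measure how close a location is to being consistent. Fix scales $0<\gamma\le r\le\Delta/2$, an integer $1\le K<L^*$, and $\rho\in(0,1)$.

\begin{definition}[matched station]
Let $d_l(\q)$ be the distance from $\theta_l(\q)$ to the nearest true AOA of station $l$, or $\pi$ if there is none. Put
\[
t(\q)=\max_l|\theta_l(\q)-\theta_l(\p)|,\qquad \phi(\q)=\psi_r(t(\q)).
\]
The location $\q$ matches station $l$ if $d_l(\q)<\gamma\sqrt{\phi(\q)}$.
\end{definition}

The tolerance is $\gamma$ away from the source, and shrinks linearly as $\q$ approaches it. We use the following two conditions, neither of which refers to a solution of \eqref{prog}.
\begin{description}
\item[B1)] Every $\q\in\mathcal R\setminus\{\p\}$ has $t(\q)>0$ and matches at most $K$ stations.
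\item[B2)] For each station $l$ and all complex $u_0,\dots,u_{P_l}$ of modulus at most one, there is a beamformer of norm at most $b$ whose pattern $F$ satisfies $F(\theta_{lj})=u_j$ for all $j$, and
\begin{equation}\label{B2}
|F(\theta)|^2\le(1-\psi_s(\tau))|u_j|^2+\psi_s(\tau)\rho^2\qquad\text{for both }s=\gamma\text{ and }s=r,
\end{equation}
whenever $\theta_{lj}$ is a node nearest to $\theta$ and $\tau=|\theta-\theta_{lj}|$.
\end{description}
The first lemma shows that B1) is a quantitative form of A1). The next two establish B2).

\begin{lemma}\label{lem:geo}
Fix $r\le\Delta/2$.
(a) If $L^*=L$ and $K=L-1$, then A1) holds if and only if B1) holds for some $\gamma$.
(b) In general, B1) holds for some $\gamma$ if no $\q\ne\p$ is consistent with more than $K$ stations, the $\theta_l$ are differentiable at $\p$, and the gradients at $\p$ of any $K+1$ LOS stations span the plane.
\end{lemma}
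\begin{proof}See Appendix~\ref{app:geo}.\end{proof}

\begin{lemma}\label{lem:ula}
Let $M\ge4\pi/\Delta$ be an integer and $\gamma\le r=1/M$. A ULA with $n>2M$ satisfies B2) with
$\rho=\sech((n-2M)\gamma)$ and $b=2\sqrt{N/M}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ula}.\end{proof}

\begin{lemma}\label{lem:disc}
There is an absolute constant $C$ with the following property. Fix the nodes, take $M,r,\gamma$ as in Lemma~\ref{lem:ula}, and let $\rho,\beta\in(0,1)$. If
\[
R\ge \frac C\gamma\log\frac2\rho,\qquad S\ge CN^2R\Big(\frac{Rr}{\rho}\Big)^4\log\frac{NR}{\rho\beta},
\]
then, with probability at least $1-\beta$, a station with a random circular array satisfies B2) with $b=CNR/\sqrt S$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

The last lemma combines the stations. Define $w_0>0$ by
\begin{equation}
w_0^2=K+(L-K)\rho^2.
\end{equation}

\begin{lemma}\label{lem:cert}
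Assume B1), B2) and $0<w^2\le L^*$. Let $F_l$ be the patterns that B2) provides for the values \eqref{u}. Then $|F_l|\le1$, with strict inequality away from the nodes, and
\begin{equation}\label{key}
\|\mathbf F(\q)\|^2\le(1-\phi(\q))\,w^2+\phi(\q)\,w_0^2\qquad\text{for all }\q\in\mathcal R.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume B1), B2) and A2), and let the program be noiseless. If
\begin{equation}\label{window}
K+(L-K)\rho^2<w^2<L^*,
\end{equation}
then the clipped decomposition is the unique solution of \eqref{prog}. Hence $\p$ is the only location output, and A3) holds. If instead $w^2>\max\{L^*,w_0^2\}$, then no location is output.

In particular, for ULAs with $n>2M$, where $M=\lceil4\pi/\Delta\rceil$ and $r=1/M$, Assumptions B1) and A2) give exact recovery whenever
\begin{equation}\label{ulawindow}
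K+(L-K)\sech^2\big((n-2M)\gamma\big)<w^2<L^*.
\end{equation}
\end{theorem}

\begin{proof}
Take the patterns of Lemma~\ref{lem:cert}. Since $w>w_0$, we have $\|\mathbf F(\q)\|<w$ for $\q\ne\p$, while $\mathbf F(\p)=\mathbf u$. By \eqref{gap} and \eqref{value}, every feasible point costs at least $J_w^\star$. The clipped decomposition is feasible by A2), so it is optimal.

For any solution, all terms on the right of \eqref{gap} vanish. Therefore $\mathbf x_\q=\mathbf 0$ for $\q\neq\p$, $\mathbf x_\p=\mu\mathbf u$ for some $\mu\ge0$, and $\mathbf y$ is supported on the nodes with $|u_{lj}|=1$. The responses at the nodes of a station are linearly independent, because B2) interpolates arbitrary values there. The total coefficient at $\theta_{lj}$ is thus $\alpha_{lj}$. As $w^2<L^*$, some station has $0<|u_{l0}|<1$. At that station $\mu u_{l0}=\alpha_{l0}=\lambda u_{l0}$. So $\mu=\lambda$, which determines $\mathbf y$.

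If $w^2>\max\{L^*,w_0^2\}$, take the patterns for the weight $\sqrt{L^*}$. They interpolate the phases of all nonzero gains, so $\re\mathbf c^\HH\mathbf z^0=\sum_{l,j}|\alpha_{lj}|$. This is the cost of a feasible point with $\mathbf X=\mathbf 0$. By \eqref{key}, $\|\mathbf F(\q)\|<w$ everywhere, so \eqref{gap} forces $\mathbf X=\mathbf 0$ in every solution. Finally, \eqref{ulawindow} follows from Lemma~\ref{lem:ula}.
\end{proof}

For a fixed scenario, the lower limit in \eqref{ulawindow} tends to $K$ exponentially fast in $n$. As an example, take $L=L^*=4$, $n=100$, $\Delta=\pi/4$ and $\gamma=0.04$. Then \eqref{ulawindow} contains $3.02<w^2<4$ if $K=3$, and $2.04<w^2<4$ if $K=2$.

\subsection{The Case of Blocked LOS Paths}

When $L^*$ is unknown, \cite[Algorithm~1]{garcia} tries $w^2=\hat L-1/2$ for $\hat L=L,L-1,\dots$ until a location is output. Under the assumptions of Theorem~\ref{th:main}, if $w_0^2<L^*-1/2$, this search stops exactly at $\hat L=L^*$ and returns $\p$. If $K$ is known and $(L-K)\rho^2<1/2$, no search is needed: the single weight $w^2=K+1/2$ succeeds for every $L^*>K$.

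\subsection{Sharpness of the Range}

Theorem~\ref{th:main} already shows that the upper limit $L^*$ cannot be raised. The next result matches the lower limit.

\begin{theorem}\label{th:sharp}
Let $2\le K<L$, $g>0$ and $0<w^2<K+(L-K)\sech^2g$. For every sufficiently large $A$, and then every sufficiently large $n$, there is a scenario with ULAs, $L^*=L$ and $\Delta=A/n$ that has the following properties.
\begin{enumerate}
\item B1) holds with $\gamma=g/n$ and $r=1/\lceil4\pi/\Delta\rceil$.
\item Suppose that the grids satisfy A2), that each $\mathcal A_l$ has gaps at most $1/n$, and that every point of $\mathcal R$ is within $n^{-2}$ of $\mathcal L$. Then, for all nonzero gains, every noiseless solution of \eqref{prog} outputs a location other than $\p$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

For these parameters, the lower limit in \eqref{ulawindow} tends to $K+(L-K)\sech^2(g(1-8\pi/A))$ as $n\to\infty$. The two theorems therefore give the same threshold as $A\to\infty$.

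Taking $K=L-1$ and $g$ small shows that, for $L\ge3$, no weight in $(\sqrt{L-1},\sqrt L)$ is guaranteed to work under A1) and A2) alone. This is so even without noise, and with paths any fixed number of beamwidths apart. For $K=L-1$ and the default choice $w^2=L-1/2$, the critical margin is $n\gamma=\ln(1+\sqrt2)\approx0.88$. Failure here means that a false location is output, which is the criterion of the theorem in \cite{garcia}. We do not claim that the false location has the strongest row.

\section{Noise and Grid Mismatch}

We now drop A2) and allow noise. Suppose that each $\mathbf a_l$ is $\ell$-Lipschitz, that every true AOA is within $h$ of its grid $\mathcal A_l$, and that some $\q\in\mathcal L$ has $t(\q)\le h$. Under A2) one can take $h=0$.

\begin{theorem}\label{th:noise}
Assume B1), B2), \eqref{window} and $\sqrt\epsilon\ge\|\boldsymbol\nu\|+h\ell\sum_{l,j}|\alpha_{lj}|$. Let $k$ be an integer with $w^2<k\le L^*$, and let $\alpha_{(k)}$ be the $k$th largest of the $|\alpha_{l0}|$. Put
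\[
E=2b\sqrt{L\epsilon},\qquad \xi=\frac{4E}{(w^2-w_0^2)\,\alpha_{(k)}}.
\]
If $E\le(k-w^2)\alpha_{(k)}/4$, then every solution of \eqref{prog} satisfies
\begin{equation}\label{stable}
\sum_\q\|\mathbf x_\q\|\ge\tfrac12\sqrt k\,\alpha_{(k)},\qquad
\sum_\q\phi(\q)\|\mathbf x_\q\|\le\xi\sum_\q\|\mathbf x_\q\|.
\end{equation}
\end{theorem}

\begin{proof}
Move the terms of the clipped decomposition to the nearby grid points. This does not increase the cost, and it changes $\hat{\mathbf z}$ by at most $h\ell\sum|\alpha_{lj}|$. The result is feasible, so any solution has $J_w\le J_w^\star$. A solution also has $\|\hat{\mathbf z}-\mathbf z^0\|\le2\sqrt\epsilon$. Hence $|\mathbf c^\HH(\hat{\mathbf z}-\mathbf z^0)|\le E$ for all beamformers provided by B2). By \eqref{gap}, \eqref{value} and \eqref{key},
\begin{equation}\label{moment}
\frac{w^2-w_0^2}{2w}\sum_\q\phi(\q)\|\mathbf x_\q\|\le\sum_\q\big(w-\|\mathbf F(\q)\|\big)\|\mathbf x_\q\|\le E.
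\end{equation}

Next let $w'=\sqrt k$. Its clipping level satisfies $\lambda'\ge\alpha_{(k)}$, by \eqref{lambda}. Apply \eqref{gap} with weight $w$ and its patterns to the clipped decomposition for $w'$. This gives
\[
J_w^\star\le J_{w'}^\star-(w'-w)\lambda'w'.
\]
Apply \eqref{gap} with weight $w'$ and its patterns to the solution. This gives
\[
J_{w'}^\star-E\le J_{w'}(\mathbf X,\mathbf y)\le J_w^\star+(w'-w)\sum_\q\|\mathbf x_\q\|.
\]
Together these yield $\sum_\q\|\mathbf x_\q\|\ge w'\alpha_{(k)}-E/(w'-w)$. Since $k-w^2\le2w'(w'-w)$, the first bound in \eqref{stable} follows. The second follows from the first, \eqref{moment} and $w<\sqrt k$.
\end{proof}

If $\xi<1/2$, Markov's inequality shows that more than half of the mass $\sum_\q\|\mathbf x_\q\|$ lies on locations with $t(\q)\le r\sqrt{2\xi}$. If $\p$ is the only such grid point, then the strongest row, which DiSouL returns, is exactly $\p$ despite the noise. On a finer grid, suppose that $\|\q-\p\|\le\Gamma\,t(\q)$ on $\mathcal R$. Then the coordinatewise median of the output locations, weighted by $\|\mathbf x_\q\|$, is within $2\Gamma r\sqrt\xi$ of $\p$. For $h=0$ these bounds do not depend on the NLOS gains, or on the $L^*-k$ weakest LOS gains.

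\section{Conclusions}

We proved that DiSouL recovers the source and all AOAs under conditions on the geometry and the arrays, with no assumption on its output. For linear arrays and well-separated paths, the admissible range is asymptotically $K+(L-K)\sech^2(n\gamma)<w^2<L^*$, and it cannot be enlarged. This sharpness is a worst-case statement, and a particular layout may admit smaller weights. We have not optimized the noise bound, the number of antennas in Lemma~\ref{lem:disc}, or the separation requirement $n>2\lceil4\pi/\Delta\rceil$. The last is about three times the requirement in \cite{fg} for a single array. Unresolved clusters of paths are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

(a) Under B1), a location $\q\ne\p$ matches every station with which it is consistent, so A1) holds. Conversely, A1) gives $t(\q)>0$ for $\q\ne\p$. If $t(\q)<r$, then $\max_ld_l(\q)=t(\q)\ge\gamma\sqrt{\phi(\q)}$ for any $\gamma\le r$. On the compact set $\{t\ge r\}$, the function $\max_ld_l$ is continuous and positive. Any $\gamma\le r$ below its minimum gives B1).

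(b) Since $L^*>K$, again $t(\q)>0$ for $\q\ne\p$. In a small neighborhood of $\p$, blocked stations have $d_l\ge\Delta/2$ and are not matched. In the same neighborhood, the gradient condition gives constants $c,c'>0$ such that one of any $K+1$ LOS stations has $d_l(\q)\ge c\|\q-\p\|\ge c't(\q)$. That station is not matched if $\gamma\le c'r$. Outside the neighborhood, the $(K+1)$th smallest $d_l$ is continuous and positive, and so is bounded away from zero. \hfill$\square$

\section{Proof of Lemma~\ref{lem:ula}}\label{app:ula}

We attach a Dolph beam to each node and blend the beams with nonnegative weights whose sum is at most one. In this way the sidelobes of different paths do not add up. The index $l$ is omitted.

\emph{The weights.} Let $\mathbf m(\theta)=(e^{im\theta})_{m=0}^{M-1}$, and let $\mathbf V$ have columns $\mathbf m(\theta_j)$. The Montgomery--Vaughan inequality \cite[Theorem~1]{mv} states that, for real $\theta_j$ that are $\Delta$-separated modulo $2\pi$ and complex $\zeta_j$,
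\[
\Big|\sum_{j\ne j'}\frac{\zeta_j\overline{\zeta_{j'}}}{\sin((\theta_j-\theta_{j'})/2)}\Big|\le\frac{2\pi}\Delta\sum_j|\zeta_j|^2.
\]
Apply it to each of the two terms in $\sum_{m=0}^{M-1}e^{im\tau}=(e^{i(M-1/2)\tau}-e^{-i\tau/2})/(2i\sin(\tau/2))$, absorbing the phases into the $\zeta_j$. This gives
\[
\mathbf V^\HH\mathbf V\succeq(M-2\pi/\Delta)\mathbf I\succeq(M/2)\mathbf I.
\]
Let $(f_j(\theta))_j=(\mathbf V^\HH\mathbf V)^{-1}\mathbf V^\HH\mathbf m(\theta)$ and $\Lambda=\sum_j|f_j|^2$. Then $f_j(\theta_{j'})=\delta_{jj'}$ and $0\le\Lambda\le2$. The mean of $\Lambda$ over $\mathbb T$ is $\operatorname{tr}(\mathbf V^\HH\mathbf V)^{-1}\le2N/M$. Define
\[
W_j=|f_j|^2(2-\Lambda).
\]
These are trigonometric polynomials of degree at most $2M$, and
\begin{equation}\label{W}
W_j\ge0,\qquad\sum_jW_j=\Lambda(2-\Lambda)\le1,\qquad W_j(\theta_{j'})=\delta_{jj'}.
\end{equation}
Every node is an extremum of $W_j$, so $W_j'$ vanishes there. Bernstein's inequality for $W_j-1/2$ gives $|W_j''|\le2M^2$. Hence
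\begin{equation}\label{Wloc}
1-W_j(\theta)\le\psi_r(|\theta-\theta_j|).
\end{equation}

\emph{The beam.} Let $k=n-2M$ and
\[
D(\theta)=\frac{T_{2k}\big(\cos(\theta/2)/\cos(\gamma/2)\big)}{T_{2k}\big(\sec(\gamma/2)\big)}.
\]
This is an even trigonometric polynomial of degree $k$ with $D(0)=1$. Since $\operatorname{arccosh}\sec x=\int_0^x\sec y\,dy\ge x$, the denominator is at least $\cosh(k\gamma)=1/\rho$. So $|D|\le\rho$ for $\gamma\le|\theta|\le\pi$.

The function $T_{2k}(x)^2=T_k(2x^2-1)^2$ is convex in $x^2$ for $x\ge1$. Thus, on $|\theta|\le\gamma$, $D^2$ is convex in $\sin^2(\theta/2)$ and lies below its chord. On that interval $\sin^2(\theta/2)/\sin^2(\gamma/2)\ge\theta^2/\gamma^2$, by concavity of the sine. Therefore
\begin{equation}\label{D}
D(\theta)^2\le1-(1-\rho^2)\psi_\gamma(|\theta|)\qquad\text{on }\mathbb T.
\end{equation}

\emph{The pattern.} Put $F(\theta)=\sum_ju_jW_j(\theta)D(\theta-\theta_j)$. It has degree at most $n$, so it is a pattern of the array, and $F(\theta_j)=u_j$. By \eqref{W} and the Cauchy--Schwarz inequality,
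\[
|F(\theta)|^2\le\sum_jW_j(\theta)|u_j|^2D(\theta-\theta_j)^2.
\]
In particular $|F|^2\le2\Lambda$, and Parseval's identity gives $\|\mathbf c\|^2\le4N/M$.

Let $\theta_j$ be nearest to $\theta$, at distance $\tau$, and write $W=W_j(\theta)$. All other nodes are at distance at least $\Delta/2\ge\gamma$ from $\theta$. By \eqref{D},
\[
|u_j|^2-|F(\theta)|^2\ge W|u_j|^2(1-\rho^2)\psi_\gamma(\tau)+(1-W)(|u_j|^2-\rho^2).
\]
If $|u_j|\ge\rho$, the right side is at least $(|u_j|^2-\rho^2)\psi_\gamma(\tau)$, because $|u_j|^2(1-\rho^2)\ge|u_j|^2-\rho^2$. If $|u_j|<\rho$, it is at least $(|u_j|^2-\rho^2)\psi_r(\tau)$, by \eqref{Wloc}. Since $\psi_r\le\psi_\gamma$, in each case both inequalities in \eqref{B2} follow. \hfill$\square$

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

We reproduce the polynomials of Appendix~\ref{app:ula} approximately on the random array, in the manner of phase-mode excitation \cite{mz}, and then restore exact interpolation. Below, $c,C,c_0,c_1$ are positive absolute constants, and $c,C$ may change from line to line.

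\emph{Phase modes.} Let $\varphi_m(\vv)$ be the $m$th Fourier coefficient of $\theta\mapsto e^{i\vv\cdot\mathbf e(\theta)}$. Then $\sum_m|\varphi_m|^2=1$. Rotating $\vv$ by $\vartheta$ multiplies $\varphi_m$ by $e^{-im\vartheta}$, so the $\varphi_m$ are orthogonal under every rotation-invariant law. Let $\mu_m=\mathbb E|\varphi_m(\vv)|^2$ for $\vv$ uniform in the disc. We claim that
\begin{equation}\label{mu}
\mu_m\ge c/R\qquad\text{for }|m|\le c_0R.
\end{equation}
Let $\vv'$ be the sum of two independent uniform points in the disc of radius $R/2$. Its density is at most four times that of $\vv$. The number $\mathbb E|\varphi_m(\vv')|^2$ is the $m$th Fourier coefficient of
\[
\chi(\tau)=\mathbb Ee^{i\vv'\cdot(\mathbf e(\tau)-\mathbf e(0))}=\big(2\mathrm J_1(x)/x\big)^2,\qquad x=R|\sin(\tau/2)|,
\]
where $\mathrm J_1$ is the Bessel function. On $[-\pi,\pi]$ we have $0\le\chi\le C\min\{1,(R|\tau|)^{-3}\}$, and $\chi\ge1/2$ for $|\tau|\le1/R$. Using $\cos m\tau\ge1-|m\tau|$, we obtain $\int\chi(\tau)\cos m\tau\,d\tau\ge1/R-C|m|/R^2$. This proves \eqref{mu}.

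\emph{Approximation.} Let $f=\sum_m\hat f_me^{im\theta}$ have degree at most $n=\lfloor c_0R\rfloor$, with $|f|\le1$. Put $\omega=\sum_m\hat f_m\overline{\varphi_m}/\mu_m$. By orthogonality and \eqref{mu},
\[
\mathbb E\big[\omega(\vv)e^{i\vv\cdot\mathbf e(\theta)}\big]=f(\theta),\qquad|\omega|\le CR,\qquad\mathbb E|\omega|^2\le CR.
\]
The function $\tilde f(\theta)=S^{-1}\sum_{m=1}^S\omega(\vv_m)e^{i\vv_m\cdot\mathbf e(\theta)}$ is the pattern of a beamformer of norm at most $CR/\sqrt S$.

For $d=0,1,2$, the quantity $R^{-d}(\tilde f-f)^{(d)}(\theta)$ is an average of $S$ independent centered variables, with modulus and variance at most $CR$. It is also $CR^2$-Lipschitz in $\theta$. For $0<\eta\le1$, apply Bernstein's concentration bound on a net of $CR^2/\eta$ angles. It shows that
\begin{equation}\label{approx}
\|(\tilde f-f)^{(d)}\|_\infty\le\eta R^d,\qquad d=0,1,2,
\end{equation}
except with probability $C(R^2/\eta)\exp(-cS\eta^2/R)$.

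\emph{Correction.} Since $M\le1/\gamma$, the hypothesis on $R$ gives $k=n-2M\ge c_0R/2$, $\sech(k\gamma)\le\rho/2$ and $Rr\ge1$. Consider the polynomials
\[
B_j(\theta)=W_j(\theta)D(\theta-\theta_j),\qquad H_j(\theta)=W_j(\theta)\sin(k(\theta-\theta_j)).
\]
There are at most $2N$ of them, they have degree at most $n$, and $\sum_j(|B_j|+|H_j|)\le2$. Take $\eta=c_1\rho^2/(NR^2r^2)$. By the hypothesis on $S$, all of them satisfy \eqref{approx} with probability at least $1-\beta$. We work on this event, which does not depend on the $u_j$.

The values of $B_j,H_j$ at the nodes, together with their derivatives there divided by $k$, form an identity matrix. For $\tilde B_j,\tilde H_j$ this matrix changes by at most $CN\eta\le1/2$ in the $\ell_\infty$ operator norm, if $c_1$ is small. Hence some combination $\tilde F$ of the $\tilde B_j,\tilde H_j$ has the same values and derivatives at the nodes as $F=\sum_ju_jB_j$. Each of its coefficients is within $CN\eta$ of the corresponding coefficient of $F$. Its beamformer has norm at most $CNR/\sqrt S$.

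The difference $\tilde F-F$ is a combination of the errors in \eqref{approx} with bounded coefficients, plus a polynomial of degree at most $n$ bounded by $CN\eta$. So $\|(\tilde F-F)^{(d)}\|_\infty\le CN\eta R^d$ for $d=0,2$. At distance $\tau$ from a nearest node, Taylor's formula gives
\[
|\tilde F-F|\le CN\eta\min\{1,R^2\tau^2\}\le CN\eta R^2r^2\psi_r(\tau)\le\tfrac14\rho^2\psi_r(\tau)
\]
for small $c_1$. Since $|F|\le1$, it follows that $|\tilde F|^2\le|F|^2+\frac34\rho^2\psi_r(\tau)$. By Appendix~\ref{app:ula}, $F$ satisfies \eqref{B2} with $\rho/2$ in place of $\rho$. As $\psi_r\le\psi_\gamma$, the pattern $\tilde F$ satisfies \eqref{B2}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

The claims on $|F_l|$ follow from \eqref{B2} and $\rho<1$. At $\q=\p$, \eqref{key} is an equality. Fix $\q\ne\p$ and write $\phi=\phi(\q)$. Let $\sigma_l=1$ if $\q$ matches station $l$, and $\sigma_l=\rho^2$ otherwise. By B1), $\sum_l\sigma_l\le w_0^2$. It therefore suffices to prove, for each $l$, that
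\begin{equation}\label{each}
|F_l(\theta_l(\q))|^2\le(1-\phi)|u_{l0}|^2+\phi\,\sigma_l.
\end{equation}

Suppose first that $\phi=1$. For a matched station, \eqref{each} is the bound $|F_l|\le1$. For an unmatched station, a nearest node either has $u_{lj}=0$ or lies at distance at least $\gamma$. In both cases \eqref{B2} with $s=\gamma$ gives the bound $\rho^2$.

Now suppose that $\phi<1$. Then $t(\q)<r\le\Delta/2$, so the nearest node is $\theta_{l0}$, and its distance $\tau$ satisfies $\psi_r(\tau)\le\phi$. If the station is matched or blocked, then $\sigma_l\ge\max\{|u_{l0}|^2,\rho^2\}$. In \eqref{B2} with $s=r$ we may then raise $\rho^2$ to $\sigma_l$, and next raise $\psi_r(\tau)$ to $\phi$, which gives \eqref{each}. In the remaining case $\tau=d_l(\q)\ge\gamma\sqrt\phi$, so $\psi_r(\tau)\le\phi\le\psi_\gamma(\tau)$. Then \eqref{each} is a convex combination of the two inequalities in \eqref{B2}. \hfill$\square$

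\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Any certificate has a high sidelobe near each NLOS angle. We arrange the paths so that, wherever these sidelobes fall, some location lies on $K$ main lobes and $L-K$ high sidelobes.

Choose $0<\rho_1<\sech g$ with $w^2<K+(L-K)\rho_1^2$. Then choose $\eta>0$ so small that, with $g_1=g+2\eta$,
\begin{equation}\label{eta}
(\rho_1+4\eta)\cosh((1+\eta)g_1)<1.
\end{equation}
Let $\mathcal T=\{x_1,\dots,x_I\}$ be an $\eta$-net contained in $\{x:g_1\le|x|\le g_1+\pi/\eta^2\}$.

\emph{Step 1: a forced sidelobe.} We claim that, for large $n$, every trigonometric polynomial $F$ of degree at most $n$ with $\|F\|_\infty\le2$ and $|F(0)|=1$ satisfies
\begin{equation}\label{lobe}
|F(x/n)|>\rho_1+2\eta\qquad\text{for some }x\in\mathcal T.
\end{equation}
Suppose not, and normalize $F(0)=1$. The map $x\mapsto F(x/n)$ is $2$-Lipschitz by Bernstein's inequality. So $|F(x/n)|\le\rho_1+4\eta$ for $g_1\le|x|\le g_1+\pi/\eta^2$.

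Let $G$ be the Dirichlet kernel of degree $m=\lceil\eta n\rceil$, normalized by $G(0)=1$. It obeys $|G(\theta)|\le\min\{1,\pi/(2m|\theta|)\}$ on $[-\pi,\pi]$. Hence $|FG|\le\rho_1+4\eta$ on all of $g_1/n\le|\theta|\le\pi$. The even part of $\re(FG)$ is an even real polynomial of degree at most $2(n+m)$ in $\cos(\theta/2)/\cos(g_1/2n)$, bounded by $\rho_1+4\eta$ on $[-1,1]$. By Chebyshev's extremal theorem, a real polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is at most $T_d(x)$ at each $x\ge1$. Evaluating at $\theta=0$ gives
\[
1\le(\rho_1+4\eta)\,T_{2(n+m)}(\sec(g_1/2n)).
\]
The right side tends to the left side of \eqref{eta}, which is a contradiction for large $n$.

\emph{Step 2: an arrangement of strips.} Let $\mathbf e_1,\dots,\mathbf e_L$ be pairwise linearly independent unit vectors in $\mathbb R^2$, and let $A>0$. We construct linear forms $f_l(\vv)=\kappa_l\mathbf e_l\cdot\vv$ with $\kappa_l>0$, finite $A$-separated sets $Y_l\subset\mathbb R$, and a finite set $\mathcal G\subset\mathbb R^2$. A \emph{strip of index $l$} is a set $\{|f_l-y|\le g\}$ with $y\in Y_l$. We require two properties.
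\begin{itemize}
\item[(i)] No point lies in $K+1$ strips of distinct indices.
\item[(ii)] For any maps $\chi_l:Y_l\to\mathcal T$, $l>K$, there is $\vv\in\mathcal G$ such that $f_l(\vv)\in Y_l$ for each $l\le K$, and such that each $l>K$ has a $y\in Y_l$ with $|f_l(\vv)-y-\chi_l(y)|\le\eta$.
\end{itemize}
We add the indices one at a time. For the first $K$, take $\kappa_l=1$, $Y_l=\{0\}$ and $\mathcal G=\{\mathbf 0\}$.

Suppose that the arrangement is built for the indices below $m$. Let $\mathcal B$ be a centered disc that contains $\mathcal G$ and all intersections of two strips of distinct indices. Choose $\kappa_m$ so small that $|f_m|\le\eta$ on $\mathcal B$, and put $Y_m=\{0\}$. Replace the old strips and the set $\mathcal G$ by the union of their $I$ translates by
\[
\mathbf b_i=(x_i/\kappa_m)\mathbf e_m+s\,s_i\mathbf e_m^\perp,\qquad i=1,\dots,I,
\]
where the $s_i$ are distinct real numbers and $s$ is large. The new sets $Y_l$ are $A$-separated for large $s$, because $f_l(\mathbf e_m^\perp)\ne0$ for $l<m$. Also $|f_m-x_i|\le\eta$ on $\mathbf b_i+\mathcal B$. Property (ii) follows by selecting the copy with $x_i=\chi_m(0)$ and applying (ii) within that copy.

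To verify (i), shrink the plane by the factor $s$ and let $s\to\infty$. The strips of copy $i$ tend to lines through $s_i\mathbf e_m^\perp$, and the strip of index $m$ tends to the line $\mathbb R\mathbf e_m^\perp$. Consider three of these lines, with distinct indices, that involve at least two copies. If they involve exactly two copies, then two of the lines meet at some $s_i\mathbf e_m^\perp$, and the third misses that point. If they involve three copies, their concurrency is a nontrivial linear equation in the $s_i$. Choose the $s_i$ to violate these finitely many equations. Then, for large $s$, no corresponding triple of strips has a common point.

Hence $K+1\ge3$ strips of distinct indices with a common point belong to a single copy $i$, except possibly for the strip of index $m$. By induction, that strip must be among them. The other $K\ge2$ strips force the point into $\mathbf b_i+\mathcal B$. There $|f_m|\ge g_1-\eta>g$, a contradiction. This proves (i).

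Multiplying all $\kappa_l$ by one factor, and dividing $\mathcal G$ by it, preserves (i) and (ii). The $\kappa_l$ can thus be made as small as desired.

\emph{Step 3: the scenario.} Choose $\p$, a point $\q_0$ and the $L$ stations so that no three of these points are collinear. Orient each array so that $\p$ and $\q_0$ lie in its open front half-plane, with $\q_0$ close to the array axis. In this half-plane, the level sets of $\theta_l$ are rays from the station. We have $\nabla\theta_l(\q_0)=\kappa_l\mathbf e_l$, where $\mathbf e_l$ is a fixed unit normal to the ray through $\q_0$. By rotating the array, $\kappa_l$ can be given any sufficiently small positive value.

As the $\kappa_l$ tend to zero, the gradients at $\p$ tend to pairwise linearly independent vectors. So there is $c\in(0,1]$, the same for all small $\kappa_l$, such that for $\q$ near $\p$ and $l\ne l'$,
\begin{equation}\label{near}
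\max\{|\theta_l(\q)-\theta_l(\p)|,\ |\theta_{l'}(\q)-\theta_{l'}(\p)|\}\ge c\,t(\q).
\end{equation}
Fix $A>\max\{8\pi,4\pi g/c\}$, and take small $\kappa_l$ and sets $Y_l,\mathcal G$ from Step~2. Let $\mathcal R$ be a compact convex subset of all the open front half-planes, with $\p$ and $\q_0$ in its interior. Give station $l$ a LOS path and NLOS paths at the angles $\theta_l(\q_0)+y/n$, $y\in Y_l$. For large $n$, the nodes are $A/n$-separated, $n>2\lceil4\pi/\Delta\rceil$, and $\gamma/r\le c$.

We check B1). The LOS rays meet only at $\p$, so $t(\q)>0$ for $\q\ne\p$. Suppose that, for infinitely many $n$, some $\q_n$ matches $K+1$ stations. Along a subsequence these stations are fixed and $\q_n$ converges. The limit lies on rays from at least three stations, each passing through $\p$ or $\q_0$. Two of the rays pass through the same one of these points, so the limit is $\p$ or $\q_0$.

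If the limit is $\p$, then \eqref{near} and $\gamma/r\le c$ allow at most one matched station, a contradiction. If the limit is $\q_0$, then two stations with independent gradients have $|\theta_l(\q_n)-\theta_l(\q_0)|=O(1/n)$. So $n(\q_n-\q_0)$ is bounded. Any of its limit points lies in $K+1$ strips of distinct indices, contradicting (i). Thus B1) holds for large $n$.

\emph{Step 4: failure.} Suppose that a noiseless solution outputs no location other than $\p$. Lemma~\ref{lem:ula} provides patterns that interpolate \eqref{u}, with $|F_l|\le1$ and $\|\mathbf F(\p)\|=w$. By \eqref{gap} and \eqref{value}, this solution costs at least $J_w^\star$. The clipped decomposition is therefore optimal.

The infimal cost of an exact representation on the grids is a seminorm of the data. A supporting functional at $\mathbf z^0$ gives new beamformers $\mathbf c$ with
\[
\re\mathbf c^\HH\mathbf z^0=J_w^\star,\qquad|F_l|\le1\text{ on }\mathcal A_l,\qquad\|\mathbf F(\q)\|\le w\text{ on }\mathcal L.
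\]
Applying \eqref{gap} to the clipped decomposition shows that $|F_l|=1$ at every NLOS angle. The gaps of $\mathcal A_l$ are at most $1/n$, so Bernstein's inequality gives $\|F_l\|_\infty\le1+\|F_l\|_\infty/2$. Thus $\|F_l\|_\infty\le2$.

For $l>K$ and $y\in Y_l$, apply \eqref{lobe} to $F_l$ centered at the corresponding NLOS angle, and let $\chi_l(y)$ be the resulting point of $\mathcal T$. Take $\vv\in\mathcal G$ from (ii), and take $\q\in\mathcal L$ within $n^{-2}$ of $\q_0+\vv/n$. Then $n(\theta_l(\q)-\theta_l(\q_0))=f_l(\vv)+o(1)$, uniformly over the finite set $\mathcal G$. Since $F_l$ is $2n$-Lipschitz,
\[
|F_l(\theta_l(\q))|\ge1-o(1)\quad(l\le K),\qquad|F_l(\theta_l(\q))|\ge\rho_1-o(1)\quad(l>K).
\]
The error terms do not depend on the gains or on the grids. Hence $w^2\ge\|\mathbf F(\q)\|^2\ge K+(L-K)\rho_1^2-o(1)$, which contradicts the choice of $\rho_1$ for large $n$. \hfill$\square$

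\end{document}
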